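\documentclass[draftclsnofoot,onecolumn,journal,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Multi-Agent Patrolling with Index Policies: Exponential Convergence to the Optimum Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the movement-adapted index (MAI) policy of Fu, Wang and Chen approaches the true optimum of a finite-horizon patrol problem as the scaling parameter $h$ grows. We consider strictly indexable instances with two adjacent areas, one agent type, and rational, time-dependent data, and we encode arbitrary Diophantine equations in their optimality gaps. For every $\varepsilon>0$, no algorithm can distinguish instances on which MAI is exactly optimal for all $h$ from instances on which every priority policy loses at least $h^{-1-\varepsilon}$ per agent for all large $h$. This holds even when only the costs of the last time slot are part of the input. Deciding whether the gap of MAI is exponentially small is $\Sigma^0_2$-complete. We also determine all possible values of the supremum of those $\alpha\in[0,1]$ for which the gap is $O(\exp(-h^{\alpha}))$: they are the numbers in $[0,1]$ that are lower limits of computable sequences of rationals. On one instance, MAI is optimal at $h\geq2$ if and only if $h$ is prime. The results carry over to the Lagrangian index policy for finite-horizon restless bandits. Our instances are large and finely tuned, and we make no claim about generic ones.
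\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} teams of mobile sensors cannot be scheduled by exact dynamic programming, so they are often scheduled by indices. In \cite{fu}, Fu, Wang and Chen divided each area of a patrol region into $h$ sub-areas, scaled the number of agents accordingly, and derived the MAI policy from a Lagrangian relaxation. Their Theorem~3 states that, under a no-tie condition called strict indexability, for every $\delta>0$ there is $s>0$ such that the loss of MAI is at most $\exp(-sh)+\delta$ for all large $h$. They interpret this as exponential convergence to optimality. Since the inequality gives a rate only when $\delta$ is absent, the natural improvement is to identify the instances on which $\delta$ can be removed. We show that no algorithmic test can do so.

The question has a long history for the restless multi-armed bandit (RMAB) \cite{whittle,weber}. For $N$ arms and a finite horizon, a loss of $O(N^{-1/2})$ per arm was obtained in \cite{brown}, and $O(1/N)$ under a non-degeneracy condition in \cite{zhang}. In \cite{gast}, the latter rate was improved to an exponential one. That paper also gave a degenerate example in which no policy approaches the relaxed value exponentially fast. In \cite{hong}, exponential rates were established for average rewards, and in \cite{fmn}, exponential convergence in probability was studied for multi-action bandits. The cost guarantees in these works go through the relaxed value, which can itself be far from the optimum. The closest work on the true gap is \cite{yan}. It shows that a broad class of linear-programming-based policies can lose $\Theta(N^{-1/2})$ against the true optimum, while a Gaussian correction loses $\tilde O(1/N)$ when the relaxation has a unique solution. Thus it is known that exponential convergence can fail. To our knowledge, it was not known whether the failure can be recognized, or which rates lie between the polynomial and exponential ones.

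The PSPACE-hardness result of \cite{papa} concerns one system of a given size. A convergence rate concerns all sizes at once, although such questions can still be decidable, as in qualitative population control \cite{gimbert}. In \cite{bertoni,bell}, Hilbert's tenth problem was encoded in the acceptance probabilities of probabilistic automata, with the unknowns supplied by words of unbounded length. We borrow the idea of turning a polynomial into a probability, and the standard device of estimating it by products of independent bits \cite{halmos}. In our setting the horizon is fixed, the state is fully observed, and sub-areas interact only by competing for agents. Moreover, the index policy must itself carry out the computation, and it must make no mistake apart from the intended one.

We make three contributions, all for strictly indexable two-area instances with rational, time-dependent data.
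\begin{itemize}
\item For any integer exponential polynomial $Q(h,\bm x)$, we construct an instance whose gap is exactly a weighted sum of the positive parts of $Q(h,\bm x)$ (Theorem~\ref{th:rep}). This gives the prime-number example and every stretched-exponential rate with a rational exponent.
\item We prove that a zero gap cannot be distinguished algorithmically from a gap of $h^{-1-\varepsilon}$, and that no other priority ranking avoids the latter (Theorem~\ref{th:undec}).
\item We find the exact logical complexity of exponential convergence and the exact set of convergence exponents (Theorem~\ref{th:class}). This classification is in the spirit of the one given in \cite{hochman} for entropies of subshifts.
\end{itemize}
MAI loses at most $1/h$ on all the instances we construct, so they are consistent with the inequality in \cite{fu}. They limit how far it can be sharpened.

Section~\ref{sec:model} recalls the model and the policy. Section~\ref{sec:con} gives the construction, Section~\ref{sec:rates} derives the results on convergence rates, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

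\section{Model}\label{sec:model}

We write $[n]=\{1,\ldots,n\}$, $\mathbb N_0=\{0,1,\ldots\}$ and $y^+=\max\{y,0\}$. Positive constants denoted by $c$ or $L$ do not depend on $h$ and may change from line to line.

\subsection{The Two-Area Patrol Problem}

We use the scaled model of \cite{fu} with one agent type and two areas, each in the neighbourhood of the other. Each area has $h$ sub-areas, and $h$ agents start on the sub-areas of area~1. In each slot $t\in[T]$, the controller observes all states and chooses the $h$ sub-areas to be patrolled. Every such choice is reachable in one move.

A sub-area of area $i$ has a state $s$ in a finite set $\mathscr S_i$. The state consists of a knowledge variable and an indicator $\iota(s)$ of whether an agent is present at the start of the slot. Let $e=1$ if the sub-area is patrolled and $e=0$ otherwise. The sub-area incurs cost $c_i(s,e,t)$ and moves, independently of the others, to a state $s'$ with probability $P_{i,t}(s,e,s')$, where $\iota(s')=e$. Initial states are independent, and identically distributed within each area. An \emph{instance} is a specification of these data by rational numbers. It does not include $h$.

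Let $\Gamma^{h,\phi}$ be the expected total cost of policy $\phi$ divided by $h$, and let $\Gamma^{h,\rm opt}=\min_\phi\Gamma^{h,\phi}$. A \emph{priority policy} has, for each slot, a strict order on the pairs $(i,s)$, and patrols the first $h$ sub-areas in that order. The orders may depend on $h$. Sub-areas with the same pair $(i,s)$ are exchangeable, and we always break ties between them by a fixed numbering.

\subsection{Lagrangian Relaxation and the MAI Policy}

The relaxed problem has one representative sub-area in each area. In each slot, a representative either stays unpatrolled or draws an agent from one of the two areas. The total probability of drawing from area $i$ in slot $t$ must equal the probability that representative $i$ has $\iota=1$. This is a feasible, bounded linear program in the state-action probabilities.

Attach multipliers $\gamma_{i,t}$ to these constraints and put $\bar\gamma_t=\max_i\gamma_{i,t}$. The value functions of the sub-problems satisfy $V_i(\cdot,T+1)=0$ and
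\begin{equation}\label{eq:bell}
V_i(s,t)=\gamma_{i,t}\iota(s)+\min_{e\in\{0,1\}}\Bigl\{c_i(s,e,t)-e\bar\gamma_t+\sum_{s'}P_{i,t}(s,e,s')V_i(s',t+1)\Bigr\}.
\end{equation}
A multiplier $\bm\gamma$ is \emph{optimal} if it maximizes the sum of the two expected initial values. For such $\bm\gamma$, define
\[
\vartheta_i(s,t)=g_i(s,t)+\sum_{s'}\bigl(P_{i,t}(s,1,s')-P_{i,t}(s,0,s')\bigr)V_i(s',t+1),
\]
where $g_i(s,t)=c_i(s,1,t)-c_i(s,0,t)$.

Moving an agent from area $i'$ to a sub-area with pair $(i,s)$ has index $\vartheta_i(s,t)-\gamma_{i',t}$. MAI scans the movements in increasing order of index. It accepts a movement whenever the origin has an unassigned agent and the destination is free. In our topology this places every agent, so the adaption step of \cite{fu} is never invoked. The chosen sub-areas are $h$ with the smallest $\vartheta$: a free sub-area with smaller $\vartheta$ than a chosen one would have been offered an agent from the same origin earlier.

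Strict indexability excludes ties among the $\vartheta$'s. We impose it in a strong form, so that nothing depends on how the linear program is solved.

\medskip\noindent\textbf{Regularity:} \emph{An instance is regular if, for every optimal $\bm\gamma$ and every $t$, the numbers $\vartheta_i(s,t)$ are distinct over all pairs $(i,s)$, and their order does not depend on the choice of optimal $\bm\gamma$.}\medskip

Regularity is a first-order statement over the reals, so it is decidable by Tarski's theorem. On a regular instance MAI is a priority policy, and its \emph{gap}
\[
\Delta_h=\Gamma^{h,\rm MAI}-\Gamma^{h,\rm opt}
\]
is a rational number that can be computed from the instance and $h$ by dynamic programming.

If the area is made part of the state, an instance is also an RMAB with $2h$ identical arms, exactly $h$ of which are active. Its relaxation has the same value as the one above, because either area can supply either representative. Its optimal activation prices $\lambda_t$ therefore give optimal multipliers $\gamma_{i,t}=-\sum_{t'\geq t}\lambda_{t'}$, and its Lagrangian indices \cite{brown} induce the same order as $\vartheta$. All results below thus apply to the Lagrangian index policy of this RMAB.

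\section{Instances with a Prescribed Gap}\label{sec:con}

\subsection{The Gap Formula}

An \emph{exponential polynomial} $Q(h,\bm x)$, with $\bm x\in\mathbb N_0^m$ and $m\geq1$, is a polynomial with integer coefficients in $h,x_1,\ldots,x_m,2^{x_1},\ldots,2^{x_m}$. Let $d_0$, $d_j$ and $d'_j$ be upper bounds on its degrees in $h$, $x_j$ and $2^{x_j}$, and let $d\geq1$ bound all of them. For $h\geq2$, define
\[
u_n=\binom{2n}{n}4^{-n},\qquad w_n=\frac{u_n}{n+1},\qquad
\omega(h,\bm x)=w_{h-2}^{d_0}\prod_{j\in[m]}w_{x_j}^{d_j}\,2^{-d'_jx_j}.
\]
The standard bound $u_n\geq1/(2\sqrt n)$ for $n\geq 1$ gives $w_n\geq(n+1)^{-2}$ for all $n\geq0$.

Let $\mathsf S(r,\cdot)$ be the law of $|\mathrm{Bin}(2r,1/2)-r|$, viewed as a Markov kernel on $\mathbb N_0$. Given a \emph{depth} $k\geq1$, define random integers as follows. Let $G$ be the minimum of two independent $\mathrm{Bin}(h,1/3)$ variables, and let
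\begin{equation}\label{eq:law}
C\sim\mathsf S^k(G,\cdot),\qquad D=\min\{C,G-C\},\qquad X_j\sim\mathsf S^k(G-2D,\cdot)\quad(j\in[m]),
\end{equation}
where the $X_j$ are independent given $(G,C)$.

\begin{theorem}[Gap Formula]\label{th:rep}
From $Q$, its degree bounds and $k$, one can compute a regular instance and a rational $\kappa>0$ such that $\Delta_1=0$ and, for all $h\geq2$,
\begin{equation}\label{eq:gap}
\Delta_h=\frac{\kappa}{h}\sum_{\bm x}\Prob\{D=1,\bm X=\bm x\}\,\omega(h,\bm x)\,Q(h,\bm x)^+ .
\end{equation}
Moreover, $\kappa\omega|Q|\leq1$ everywhere, so $\Delta_h\leq1/h$. Apart from the costs of the last slot, the instance depends only on $m$, $k$ and $d$.
\end{theorem}

The rest of this section proves the theorem. We make costs shrink so quickly with time that the optimal policy and MAI are both myopic, and we leave a single myopic tie. This tie offers an option to each of $D$ sub-areas. The indices always decline the option, and they are right when $D\geq2$. When $D=1$, the value of the option has the sign of $Q(h,\bm X)$.

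\subsection{Levels and Costs}

A sub-area is \emph{switched} in a slot if it lies in area~1 and is not patrolled, or lies in area~2 and is patrolled. An action is feasible exactly when both areas have the same number of switched sub-areas.

The knowledge variable consists of a \emph{label} from a finite set and a \emph{sign} $\sigma\in\{-1,1\}$. The next label depends only on the area, the slot, the current label, the sub-area's own action and fresh coin tosses. The sign is drawn uniformly and independently in every slot, except in one slot $\tau$, where it is $1$.

Number the triples (area, label, indicator) by $\nu=1,\ldots,K$, and set
\[
\zeta=\frac1{100K},\qquad \xi=\frac{\zeta}{100}.
\]
In each slot, the area and the label determine an integer \emph{level} $\ell\in[-5,5]$. A sub-area switched in slot $t$ pays the \emph{switching cost}
\begin{equation}\label{eq:cost}
\xi^t(\ell+\sigma\nu\zeta).
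\end{equation}
We call $\sigma\nu\zeta$ the \emph{perturbation}. Its absolute value is at most $1/100$, and its purpose is to exclude ties.

Below we make one exception to \eqref{eq:cost} and add two charges that do not depend on the current action. There are no other costs, and every cost in slot $t$ lies in $[-7\xi^t,7\xi^t]$. Adding $7\xi^t$ makes the costs non-negative, as in \cite{fu}, without affecting the indices or the gap. We omit this constant.

\subsection{The Schedule of Slots}

Each sub-area starts with an independent, uniformly random colour (red, green or blue), which it keeps. Its label also records which of the sets defined below it has joined, and the finitely many coins and past actions that the rules refer to. All coins are fair and independent.

Unless stated otherwise, a sub-area has its \emph{default level}. This is $-4$ for members of the ballast defined in Stage~1, $5$ for green sub-areas, and $4$ for all others. A label that cannot occur in a slot under any actions has level $5$ there and is left unchanged.

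We repeatedly use a two-slot operation, \emph{splitting} a set $\mathscr R$ of green sub-areas. In its first slot each member of $\mathscr R$ holds a fresh coin, and those with heads have level $-1$. In its second slot, members that had heads but were not switched have level $-2$, and the other members have level $1$. The output is the set of members switched in the second slot. Splitting $k$ times means using each output as the next input.

\begin{enumerate}
\item \emph{Initialization.} In slot~1, red sub-areas have level $-1$, and the switched red ones form the \emph{ballast}. In slot~2, green sub-areas have level $-1$, and the switched green ones form $\mathscr G$.

\item \emph{Scouts.} Split $\mathscr G$ $k$ times to obtain $\mathscr C$. In the next slot, members of $\mathscr C$ in area~1 have level $-2$, and members of $\mathscr G\setminus\mathscr C$ in area~2 have level $1$. One more slot does the same with the areas exchanged. In these two slots, the sub-areas switched at level $-2$ form $\mathscr D$, and those switched at level $1$ form $\mathscr E$. Members of $\mathscr D$ are called \emph{partners} in area~1 and \emph{scouts} in area~2. They now erase everything from their labels except their colour and this role.

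\item \emph{Unknowns.} For each $j\in[m]$ in turn, split $\mathscr G\setminus(\mathscr D\cup\mathscr E)$ $k$ times to obtain $\mathscr R_j$. These sets may overlap. Let $\mathscr R_0$ consist of all sub-areas outside $\mathscr D\cup\mathscr E$.

\item \emph{Decision.} The next slot is $\tau=2k(m+1)+5$. Let $s^\circ$ and $s^\bullet$ be the states of a partner and of a scout that have sign $1$ and were not switched in slot $\tau-1$. In slot $\tau$, these two states have switching cost $0$ instead of \eqref{eq:cost}. A scout becomes \emph{type B} if it is switched in slot $\tau$, and \emph{type A} otherwise. Slot $\tau+1$ has default levels. A partner's label does not change in these two slots.

\item \emph{Pooling.} Each scout tosses one coin. A type-A scout \emph{calls} in slot $\tau+2$ on heads and in slot $\tau+3$ on tails. A type-B scout calls in both slots on heads and in neither on tails. A calling scout has level $-5$. Partners have level $1$ in slot $\tau+2$. In slot $\tau+3$, a partner has level $1$ if it was switched in slot $\tau+2$, and level $3$ otherwise. Each type-B scout is charged $\xi^{\tau+3}$ in slot $\tau+3$.

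\item \emph{Probes.} A \emph{probe} of a set $\mathscr Y$ takes one slot. Each member of $\mathscr Y$ holds a fresh coin and has level $-2$ on heads and $4$ on tails. Each scout has level $-1$ and records a bit saying whether it was switched. We probe each of the following sets $d$ times: $\mathscr R_j$ and $\mathscr R_j\cup\mathscr E$ for $0\leq j\leq m$, and the area-1 part of $\mathscr R_j$ for $j\in[m]$.

\item \emph{Settlement.} In the last slot $T$, a type-B scout with record $\bm y$ is charged $-\kappa\hat F(\bm y)$, where $\hat F$ and $\kappa$ are defined next.
\end{enumerate}

Put $x_0=h-2$. Associate with the three kinds of probed sets, in the order listed, the numbers
\begin{equation}\label{eq:p}
\frac{1-u_{x_j}}2,\qquad \frac{1-u_{x_j+1}}2,\qquad 1-2^{-x_j}.
\end{equation}
Since $u_{n+1}=u_n(2n+1)/(2n+2)$, we have
\[
w_n=2(u_n-u_{n+1}),\qquad nw_n=u_n-w_n .
\]
Also, $x_j^aw_{x_j}^{d_j}=(x_jw_{x_j})^aw_{x_j}^{d_j-a}$ and $2^{ax_j}2^{-d'_jx_j}=(2^{-x_j})^{d'_j-a}$. Hence $\omega Q$ is a computable integer polynomial $F$ in the numbers \eqref{eq:p}, of degree at most $d$ in each.

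In every monomial of $F$, replace the $a$th power of a variable by the product of the first $a$ bits recorded for the corresponding set. Call the result $\hat F$, and put $\kappa=\xi^T/(1+\max_{\bm y}|\hat F(\bm y)|)$. If the bits are independent with means \eqref{eq:p}, then
\begin{equation}\label{eq:unbiased}
\E\hat F=\omega(h,\bm x)Q(h,\bm x).
\end{equation}
In particular, $\kappa\omega|Q|\leq1$.

\subsection{The Optimal Policy and MAI}

An action is \emph{myopic} if it minimizes the cost of the current slot, that is, if it patrols $h$ sub-areas with the smallest $g$. The \emph{excess} of an action is the expected cost of taking it and continuing optimally, minus the optimal cost-to-go. Costs in this subsection are not divided by $h$.

\begin{lemma}\label{lem:myopic}
\begin{enumerate}
\item[(a)] In slot $t$, the values of $g$ at distinct pairs $(i,s)$ differ by at least $\zeta\xi^t$, except that $g_1(s^\circ,\tau)=g_2(s^\bullet,\tau)=0$.
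\item[(b)] Changing the state of one sub-area changes the optimal cost-to-go from slot $t$ by at most $15\xi^t$.
\item[(c)] A non-myopic action in slot $t$ has excess at least $\zeta\xi^t/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:index}
The instance is regular. MAI is myopic in every slot, and it ranks $s^\circ$ before $s^\bullet$ in slot $\tau$.
\end{lemma}

\begin{lemma}\label{lem:decision}
Suppose that the actions before slot $\tau$ are myopic. Then each of $\mathscr G,\mathscr C,\mathscr D,\mathscr R_1,\ldots,\mathscr R_m$ has equally many members in the two areas, and these numbers have the law of $(G,C,D,\bm X)$ in \eqref{eq:law}. The myopic actions in slot $\tau$ switch the ballast, $b$ partners and $b$ scouts, where $0\leq b\leq D$. The expected cost $J(b)$ of such an action, followed by myopic actions, satisfies
\begin{align}
J(b)-J(0)&\geq b\,\xi^{\tau+3}/4&&\text{if }D\geq2,\label{eq:many}\\
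J(1)-J(0)&=-\kappa\,\omega(h,\bm X)Q(h,\bm X)&&\text{if }D=1.\label{eq:one}
\end{align}
\end{lemma}

Appendices~\ref{app:myopic}--\ref{app:decision} prove these lemmas.

\emph{Proof of Theorem~\ref{th:rep}.} By Lemma~\ref{lem:myopic}, optimal actions are myopic. Outside slot $\tau$, the myopic action is unique up to exchanging sub-areas with the same pair $(i,s)$. An optimal policy is therefore myopic and chooses $b$ to minimize $J(b)$. By Lemma~\ref{lem:index}, MAI is myopic and chooses $b=0$. Hence $h\Delta_h=\E[J(0)-\min_bJ(b)]$, and Lemma~\ref{lem:decision} gives \eqref{eq:gap}. If $h=1$, then $D=0$ and the gap is zero. The coefficients of $Q$ enter only in Stage~7.\done

\section{Convergence Rates}\label{sec:rates}

To apply \eqref{eq:gap}, we need the following estimates, proved in Appendix~\ref{app:prob}.

\begin{lemma}\label{lem:prob}
\begin{enumerate}
\item[(a)] $\Prob\{D=1,\bm X=\bm x\}>0$ for all $h\geq2$ and $\bm x\in\{0,\ldots,h-2\}^m$.
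\item[(b)] For fixed $n\geq1$ and $\bm x$, $\Prob\{D=n,\bm X=\bm x\}\geq ch^{-(m+1)/2^k}$ for all large $h$.
\item[(c)] Let $k=1$. Then $\Prob\{X_j\geq y\}\leq2\exp(-y^2/h)$ for $y\geq0$. For all large $h$, uniformly over $\bm x$ with $\max_jx_j\leq h/8$,
\[
\Prob\{D=1,\bm X=\bm x\}\geq ch^{-(m+1)/2}\exp\Bigl(-\frac8h\sum_jx_j^2\Bigr).
\]
\end{enumerate}
\end{lemma}

\subsection{Two Examples}

\begin{corollary}\label{cor:ex}
\begin{enumerate}
\item[(a)] There is a regular instance with $\Delta_h=0$ for every prime $h$ and $\Delta_h\geq h^{-L}$ for every composite $h$.
\item[(b)] For each rational $\alpha\in(0,1)$, there is a regular instance with $\Delta_h=\exp(-\Theta(h^\alpha))$ as $h\to\infty$.
\end{enumerate}
\end{corollary}

\emph{Proof.} Take $k=1$ and all $d'_j=0$, so that $\omega\geq h^{-L}$ on $\{0,\ldots,h-2\}^m$.

For (a), let
\[
Q=1-\bigl(h-(x_1+2)(2+x_2^2+x_3^2+x_4^2+x_5^2)\bigr)^2.
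\]
If $h$ is prime, then $Q\leq0$ everywhere. If $h$ is composite, let $x_1+2$ be its least prime factor. Lagrange's four-square theorem then gives $\bm x\in\{0,\ldots,h-2\}^5$ with $Q=1$ and $\sum_jx_j^2\leq2h$. Apply Lemma~\ref{lem:prob}(c) for large $h$ and Lemma~\ref{lem:prob}(a) for the finitely many other $h$.

For (b), write $\alpha=a/n$ and let $Q=x_1^{2n}-h^{n+a}$. Then $Q>0$ exactly when $x_1>h^{(1+\alpha)/2}$. Lemma~\ref{lem:prob}(c) gives $\Delta_h\leq2\exp(-h^\alpha)$. The least such $x_1$ contributes at least $h^{-L}\exp(-32h^\alpha)$ to \eqref{eq:gap} for large $h$.\done

\subsection{Undecidability}

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{davis}: for every recursively enumerable $\mathscr H\subset\mathbb N_0$, there is an integer polynomial $P$ such that $a\in\mathscr H$ if and only if $P(a,\bm x)=0$ for some $\bm x\in\mathbb N_0^m$.

\begin{theorem}[Undecidability]\label{th:undec}
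For every $\varepsilon>0$ there is a computable sequence of regular instances $\mathcal I_0,\mathcal I_1,\ldots$, differing only in the costs of the last slot, with the following properties.
\begin{enumerate}
\item[(a)] If the $a$th Turing machine does not halt on empty input, then MAI is optimal on $\mathcal I_a$ for every $h$.
\item[(b)] If it halts, then, for all sufficiently large $h$, every priority policy $\phi$ on $\mathcal I_a$, including MAI, satisfies
\[
\Gamma^{h,\phi}-\Gamma^{h,\rm opt}\geq h^{-1-\varepsilon}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:undec} contains the proof.

It follows that every decidable condition guaranteeing an exponentially small gap must reject some instance on which MAI is exactly optimal for all $h$. The same holds for a guarantee of $O(h^{-p})$ with any fixed $p>1$. Checking small systems does not help. The first $h$ at which MAI is suboptimal on $\mathcal I_a$, when it exists, has no computable upper bound in $a$, since such a bound would decide halting.

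\subsection{Exact Classification}

We say that MAI \emph{converges exponentially} if, for some $s>0$, $\Delta_h\leq\exp(-sh)$ for all large $h$. The \emph{convergence exponent} of a regular instance is
\[
\beta=\sup\bigl\{\alpha\in[0,1]:\Delta_h=O(\exp(-h^\alpha))\bigr\}.
\]
The set contains $0$, because $\Delta_h$ is bounded. Recall that a property is $\Sigma^0_2$ if it has the form $\exists n\,\forall h\,R$ with $R$ decidable.

\begin{theorem}[Classification]\label{th:class}
\begin{enumerate}
\item[(a)] The set of regular instances on which MAI converges exponentially is $\Sigma^0_2$-complete under many-one reductions.
\item[(b)] A number in $[0,1]$ is the convergence exponent of a regular instance if and only if it is the lower limit of a computable sequence of rationals.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:class} contains the proof.

By (a), exponential convergence remains undecidable with an oracle for the halting problem. Neither it nor its failure admits a complete system of finite, mechanically checkable certificates. By (b), an instance with rational data can have an uncomputable exponent, such as $\sum_{a\in\mathscr H}2^{-a-1}$, where $\mathscr H$ is the halting set.

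\section{Conclusions}\label{sec:end}

We have shown that the additive term $\delta$ in the guarantee for MAI cannot be removed under strict indexability, even against the true optimum, and that the instances on which it can be removed have no decidable description. Two areas and one agent type suffice, so the same holds for finite-horizon RMABs. Sufficient conditions such as those of \cite{gast} may be weakened, but no decidable condition is both necessary and sufficient for the Lagrangian index policy to have an exponentially small true gap.

The construction uses many states, costs on widely separated scales, and an exact cancellation in Stage~5. It says nothing about generic instances, and it does not show that the rate of convergence to the relaxed value is undecidable. We also leave open whether $\Delta_h=O(1/h)$ is a decidable property.

\appendices

\section{Proof of Lemma~\ref{lem:myopic}}\label{app:myopic}

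(a) The two charges cancel in $g$, so $g_i=(-1)^i\xi^t(\ell+\sigma\nu\zeta)$, apart from the two exceptional zeros. If the integers $(-1)^i\ell$ of two pairs differ, then their values of $g$ differ by at least $0.98\xi^t$. Otherwise we use the fact that $(-1)^i\sigma\nu$ is a non-zero integer that determines the pair $(i,s)$. This also separates every other pair from the two zeros.

(b) Define the cost-to-go for all vectors of $2h$ states, allowing every $h$-subset as an action. Take two vectors that differ in one coordinate. Apply an optimal action for either vector to both, and couple the transitions of the other coordinates. By backward induction, the costs-to-go differ by at most $14\xi^t+15\xi^{t+1}\leq15\xi^t$.

(c) By (a), a non-myopic action patrols one sub-area and omits another whose $g$ is smaller by at least $\zeta\xi^t$. Exchanging them saves that amount and affects only two next states. By (b), the net saving is at least $(\zeta-30\xi)\xi^t\geq\zeta\xi^t/2$.\done

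\section{Proof of Lemma~\ref{lem:index}}\label{app:index}

Fix an optimal $\bm\gamma$. Put $\gamma_{i,T+1}=0$, $\lambda_{i,t}=\gamma_{i,t+1}-\bar\gamma_t$ and $U_i(s,t)=V_i(s,t)-\gamma_{i,t}\iota(s)$. Since $\iota(s')=e$, equation \eqref{eq:bell} becomes
\begin{equation}\label{eq:U}
U_i(s,t)=\min_e\Bigl\{c_i(s,e,t)+\lambda_{i,t}e+\sum_{s'}P_{i,t}(s,e,s')U_i(s',t+1)\Bigr\}.
\end{equation}
Using the same $e$ at two states cancels the price. Backward induction therefore gives $|U_i(s,t)-U_i(s',t)|\leq15\xi^t$ for all $s,s'$. Thus $\chi_i(s,t)=\vartheta_i(s,t)-\gamma_{i,t+1}$ satisfies
\begin{equation}\label{eq:chi}
|\chi_i(s,t)-g_i(s,t)|\leq15\xi^{t+1}.
\end{equation}

Let $\psi$ be an optimal solution of the relaxed problem. By complementary slackness, almost surely under $\psi$:
\begin{itemize}
\item representative $i$ is patrolled only if $\chi_i+\lambda_{i,t}\leq0$, and unpatrolled only if $\chi_i+\lambda_{i,t}\geq0$;
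\item an agent is drawn from area $i$ in slot $t$ only if $\gamma_{i,t}=\bar\gamma_t$.
\end{itemize}
The relaxed constraints force the two patrol probabilities to sum to $1$ in every slot. Hence both representatives are switched with the same probability, denoted by $\mu_t$.

\emph{Step 1: the prices do not depend on the area.} Suppose that in slot $t$ each representative has, with positive probability, a non-green state of negative level, and likewise one of positive level. We claim that $0<\mu_t<1$.

If $\mu_t=0$, then an agent is drawn from area~1 in slot $t+1$, so $\lambda_{1,t}\geq\lambda_{2,t}$. For $t=T$ this inequality holds by definition. At the states of negative level, \eqref{eq:chi} gives the contradiction
\[
0<\chi_1\leq-\lambda_{1,t}\leq-\lambda_{2,t}\leq\chi_2<0 .
\]
If $\mu_t=1$, the states of positive level give the same contradiction with the areas exchanged. This proves the claim. For $t<T$, agents are then drawn from both areas in slot $t+1$. Hence $\gamma_{1,t+1}=\gamma_{2,t+1}$, which also holds for $t=T$.

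The supposition holds in slot~1 because of the red and blue states. So, in each area, some state is switched in slot~1 with positive probability. If that state is not red, then all red states are switched, by \eqref{eq:chi} and their lower level. In either case, the representative joins the ballast with positive probability. In every later slot, a ballast member has negative level with probability at least $1/2$, and a blue sub-area has positive level with probability at least $1/2$. The supposition therefore holds in all slots. We may write $\lambda_{i,t}=\lambda_t$, and the order of $\vartheta$ is that of $\chi$.

\emph{Step 2: $|\lambda_t|\leq4.5\xi^t$.} Each representative is non-green with probability $2/3$. Its level then lies in $[-4,4]$, so $|\chi_i|<4.5\xi^t$. If $\lambda_t>4.5\xi^t$, the patrol probabilities would sum to at most $2/3$. If $\lambda_t<-4.5\xi^t$, they would sum to at least $4/3$. Both are impossible. Consequently, outside slot $\tau$, the minimizing action in \eqref{eq:U} switches at level $-5$ and does not switch at level $5$.

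\emph{Step 3: the order.} Since $30\xi<\zeta$, Lemma~\ref{lem:myopic}(a) and \eqref{eq:chi} show that $\chi$ preserves every strict inequality between values of $g$. Only $s^\circ$ and $s^\bullet$ in slot $\tau$ remain to be compared.

A partner's action in slot $\tau$ affects only its next indicator. In slot $\tau+1$ it has level $5$ and is not switched, so that indicator affects neither its cost nor its next state. Hence $\chi_1(s^\circ,\tau)=0$.

In slots $\tau+1$ to $\tau+3$, the minimizing action switches a scout exactly when it calls. Either type calls with probability $1/2$ in each of the last two of these slots, and its perturbations have mean zero. The expected cost of the three slots in \eqref{eq:U} is therefore
\[
\frac12\sum_{t=\tau+2}^{\tau+3}(\lambda_t-5\xi^t)
\]
for type A, and larger by $\xi^{\tau+3}$ for type B. The remaining values differ by at most $15\xi^{\tau+4}$. Thus $\chi_2(s^\bullet,\tau)\geq\xi^{\tau+3}(1-15\xi)>0$.

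The order is strict, independent of $\bm\gamma$, and as claimed.\done

\section{Proof of Lemma~\ref{lem:decision}}\label{app:decision}

Myopic actions have the following description. Sort each area by increasing switching cost and pair the sub-areas of equal rank. The total costs of the pairs are non-decreasing in the rank. Pairs with negative total are switched, and pairs with positive total are not. If the two levels of a pair have non-zero sum, that sum determines the sign. Here $s^\circ$ and $s^\bullet$ count as level $0$ in slot $\tau$.

\emph{Stages 1--4.} In slot~1, precisely the red--red pairs are switched, so the ballast has the same size in both areas. In the remaining slots up to $\tau+1$, its members occupy the first ranks and are switched in pairs. We disregard them there. In slot~2, the green--green pairs are switched, which gives the law of $G$.

Consider splitting a set with $r$ members in each area, of which $B_1$ and $B_2$ have heads. The first slot switches $\min\{B_1,B_2\}$ pairs of heads. It leaves $|B_1-B_2|\leq r$ heads unswitched, all in one area. In the second slot these are paired with members of level $1$, and no other pair has negative sum. The output thus has $|B_1-B_2|$ members in each area, and this number has law $\mathsf S(r,\cdot)$.

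In each of the last two slots of Stage~2, only the pairs with levels $-2$ and $1$ have negative sum. There are $\min\{C,G-C\}$ of them. Hence $\mathscr D$ and $\mathscr E$ are disjoint, and each has $D$ members per area. Stage~3 then gives \eqref{eq:law}.

Members of $\mathscr D$ are not switched in Stage~3, so they enter slot $\tau$ in states $s^\circ$ and $s^\bullet$. They form $D$ pairs of zero cost, and every other pair outside the ballast has positive cost. This identifies the myopic actions in slot $\tau$.

\emph{Stage 5.} Couple the systems that choose $b$ and $0$ by using the same coins and signs. They incur the same costs in slots $\tau$ and $\tau+1$. At the start of slot $\tau+2$, they differ only in the types of $b$ scouts.

Suppose that $n\leq D$ scouts call in a slot. Area~2 begins with the callers and the ballast, at levels at most $-4$, and continues with levels at least $4$. Area~1 begins with the ballast, continues with $D$ partners at levels $1$ or $3$, and ends with levels at least $4$. The switched sub-areas are therefore the ballast, the callers and the $n$ cheapest partners.

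Let $n_1$ and $n_2$ be the numbers of callers in slots $\tau+2$ and $\tau+3$. Both have mean $D/2$. The callers' perturbations have mean zero, so their expected switching cost does not depend on $b$. The ballast's costs agree in the two systems. So do the partners' costs in slot $\tau+2$ and their states at the start of slot $\tau+3$. In that slot, the levels of the switched partners sum to
\[
n_2+2(n_2-n_1)^+=2n_2-n_1+|n_2-n_1| .
\]
The difference $n_2-n_1$ is a sum of $D-b$ independent uniform signs, one for each type-A scout. Let $\rho(a)=\E|Z_a|$, where $Z_a$ is a simple random walk after $a$ steps. The expected sum of levels is then $D/2+\rho(D-b)$. Including the charges, and excluding the partners' perturbations in slot $\tau+3$, the slots up to $\tau+3$ contribute
\begin{equation}\label{eq:pool}
\xi^{\tau+3}\bigl(b+\rho(D-b)-\rho(D)\bigr)
\end{equation}
to $J(b)-J(0)$.

\emph{The case $D\geq2$.} We have $\rho(0)=0$, $\rho(1)=\rho(2)=1$, and
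\[
\rho(a+1)-\rho(a)=\Prob\{Z_a=0\}\leq1/2\qquad(a\geq1).
\]
Hence $\rho(D)-\rho(D-b)\leq b/2$ for $b<D$. The same bound holds for $b=D$, because $\rho(D)\leq\rho(2)+(D-2)/2$.

The values of $n_2$ in the two systems differ by at most $b$. Their sets of switched partners are thus nested and differ in at most $b$ members. The excluded perturbations contribute at most $b\xi^{\tau+3}/100$ in absolute value, and at most $2b$ states differ at the start of slot $\tau+4$. Myopic actions are optimal from then on, so Lemma~\ref{lem:myopic}(b) gives
\[
J(b)-J(0)\geq b\,\xi^{\tau+3}\Bigl(\frac12-\frac1{100}-30\xi\Bigr).
\]
This proves \eqref{eq:many}.

\emph{The case $D=b=1$.} Now \eqref{eq:pool} is zero. The partner is switched exactly when the scout calls. This is independent of the partner's current sign, so the excluded perturbations have mean zero.

In a probe, let $B_1$ and $B_2$ be the numbers of heads in the two areas. The ballast either lies entirely in the probed set or occupies the first ranks of both areas, in which case we disregard it. Area~1 has $B_1$ levels equal to $-2$, followed by levels at least $4$. Area~2 has $B_2$ levels equal to $-2$, then the scout at level $-1$, and then levels at least $4$. So the partner is not switched, and the scout is switched if and only if $B_1>B_2$.

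If the probed set has $x$ members in each area, this event has probability $(1-u_x)/2$. If it has $x$ members in area~1 and none in area~2, the probability is $1-2^{-x}$. Per area, $\mathscr E$ has one member and $\mathscr R_0$ has $h-2$ members, and $\mathscr E$ is disjoint from every $\mathscr R_j$. Given the state in slot $\tau$, the recorded bits are therefore independent, with means \eqref{eq:p} at $\bm x=\bm X$.

Throughout Stages~6 and~7, the two systems switch the same sub-areas, and the sub-areas outside $\mathscr D$ have the same states. The scout's perturbations again have mean zero. The only difference in expected cost is the settlement, and \eqref{eq:unbiased} gives \eqref{eq:one}.\done

\section{Proof of Lemma~\ref{lem:prob}}\label{app:prob}

The support of $\mathsf S^k(r,\cdot)$ is $\{0,\ldots,r\}$. Conditioning on $G=h$ and $C=1$ proves (a).

For $r\geq1$ and an integer $0\leq y\leq r/2$,
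\begin{equation}\label{eq:local}
\mathsf S(r,y)\geq u_r\prod_{i=1}^y\Bigl(1-\frac y{r+i}\Bigr)\geq\frac{\exp(-2y^2/r)}{2\sqrt r}.
\end{equation}
For $r\geq16$, the interval $[\sqrt r/2,\sqrt r]$ contains at least $\sqrt r/4$ integers. By \eqref{eq:local}, one step of $\mathsf S$ from $r$ lands there with probability at least $\exp(-2)/8$. Starting from any $r\in[h/4,h]$, the first $k-1$ steps therefore reach a value of order $h^{1/2^{k-1}}$ with probability bounded away from zero. The last step then hits any prescribed fixed integer with probability at least $ch^{-1/2^k}$.

The event $G\geq h/4+2n$ has probability tending to $1$. On this event, $C=n$ implies $D=n$ and $G-2D\in[h/4,h]$. Applying the preceding estimate to $C$ and to each $X_j$ proves (b).

For $k=n=1$, the same conditioning and \eqref{eq:local} give the lower bound in (c). The upper bound is Hoeffding's inequality for $2(G-2D)\leq2h$ fair coins.\done

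\section{Proof of Theorem~\ref{th:undec}}\label{app:undec}

Let $P(a,\bm x)$ represent the halting set, and put $Q_a=1-P(a,\bm x)^2$. Choose degree bounds independent of $a$, with $d_0=0$, and choose $k$ with $(m+1)/2^k<\varepsilon$. Let $\mathcal I_a$ be the instance given by Theorem~\ref{th:rep}. If machine $a$ does not halt, then $Q_a\leq0$ everywhere, and (a) follows.

Otherwise, fix $\bm x$ with $Q_a(\bm x)=1$. The number $\omega(h,\bm x)>0$ does not depend on $h$. Let $\phi$ be a priority policy. By telescoping the Bellman equation, $h(\Gamma^{h,\phi}-\Gamma^{h,\rm opt})$ is the expected sum of the excesses of its actions, all of which are non-negative. Couple $\phi$ with MAI until their actions first differ, and define $D$ and $\bm X$ on the trajectory of MAI.

Suppose that $\phi$ ranks $s^\circ$ before $s^\bullet$ in slot $\tau$, and consider the event $\{D=1,\bm X=\bm x\}$. Either $\phi$ takes a non-myopic action in some slot up to $\tau$, or it reaches the same state as MAI and chooses $b=0$. By Lemma~\ref{lem:myopic}(c) and \eqref{eq:one}, it incurs an excess of at least $\min\{\zeta\xi^\tau/2,\kappa\omega\}$.

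Suppose instead that $\phi$ ranks $s^\bullet$ first, and consider $\{D=2,\bm X=\bm x\}$. Either $\phi$ takes a non-myopic action in some slot up to $\tau$, or it chooses $b\geq1$. By Lemma~\ref{lem:myopic}(c) and \eqref{eq:many}, it incurs an excess of at least $\min\{\zeta\xi^\tau/2,\xi^{\tau+3}/4\}$.

In both cases, Lemma~\ref{lem:prob}(b) gives $\Gamma^{h,\phi}-\Gamma^{h,\rm opt}\geq ch^{-1-(m+1)/2^k}$ for large $h$, uniformly in $\phi$. This proves (b).\done

\section{Proof of Theorem~\ref{th:class}}\label{app:class}

We use Matiyasevich's single-fold theorem in its base-two form \cite{mat,jones}; see also \cite{cantone}. For every recursively enumerable set of tuples $\bm a$, there is an integer polynomial $P$ in the coordinates of $(\bm a,\bm z)$ and their base-two exponentials with the following property. The equation $P=0$ has exactly one solution $\bm z$ over $\mathbb N_0$ when $\bm a$ is in the set, and none otherwise.

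\begin{lemma}\label{lem:sparse}
From a program enumerating a set $\mathscr M\subset\{(n,a):1\leq a<n\}$, one can compute a regular instance with the following property. There are integers $h_{n,a}\geq n$, for $(n,a)\in\mathscr M$, such that $\Delta_h=0$ unless $h$ is one of them. If it is, then
\[
\exp(-Lh^{\alpha(h)})\leq\Delta_h\leq2\exp(-h^{\alpha(h)}),\qquad\text{where }\alpha(h)=\min\{a/n:h_{n,a}=h\}.
\]
\end{lemma}

\emph{Proof.} Apply the single-fold theorem once, to the set of triples $(r,n,a)$ such that $1\leq a<n$ and program $r$ lists $(n,a)$. Substituting the given $r$ yields a single-fold representation $P(n,a,\bm z)$ of $\mathscr M$. Write $v=n+a+\sum_jz_j$ and $\bm x=(n,a,\bm z,y_1,y_2,y_3)$, and put
\[
Q=1-P^2-(y_1-2nv)^2-(h-2^{y_1})^2-\bigl(y_2-(n+a)v\bigr)^2-(y_3-2^{y_2})^2 .
\]
Apply Theorem~\ref{th:rep} with $k=1$ and with degree bound $0$ for $2^{y_3}$.

We have $Q>0$ only when all the squares vanish, and then $Q=1$. Each $(n,a)\in\mathscr M$ gives exactly one such point $(h,\bm x)$, and there are no others. Let $h_{n,a}=4^{nv}$ be its first coordinate. At this point
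\[
y_3^2/h=4^{av}=h^{a/n}.
\]
The assertion about zeros follows from \eqref{eq:gap}. The upper bound follows from $\kappa\omega|Q|\leq1$ and the tail bound in Lemma~\ref{lem:prob}(c), applied to the coordinate $y_3$.

For the lower bound, take the point with $a/n=\alpha(h)$. Since $v\geq3$, we have $y_3\leq2^{-v}h\leq h/8$. Every other coordinate of $\bm x$ is at most $2nv=\log_2h\leq h/8$. Hence $\omega\geq h^{-L}$, with $L$ independent of the point. For large $h$, Lemma~\ref{lem:prob}(c) gives
\[
\Delta_h\geq h^{-L}\exp(-8h^{a/n}).
\]
The polynomial factor can be absorbed in the exponential, because $\log_2h\leq2v^2\leq4^v\leq h^{a/n}$. By Lemma~\ref{lem:prob}(a), increasing $L$ covers the finitely many remaining $h$.\done

\emph{Proof of Theorem~\ref{th:class}(a).} MAI converges exponentially if and only if there is an integer $n\geq1$ with $\Delta_h^{\,n}\leq2^{-h}$ for all $h\geq n$. Since regularity is decidable and $\Delta_h$ is computable, the set is $\Sigma^0_2$.

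Deciding whether a recursively enumerable set $\mathscr H$ is finite is $\Sigma^0_2$-complete \cite{soare}. Apply Lemma~\ref{lem:sparse} to $\mathscr M=\{(n+2,1):n\in\mathscr H\}$. If $\mathscr H$ is finite, then $\Delta_h=0$ for all large $h$. Otherwise $\Delta_h\geq\exp(-L\sqrt h)$ for infinitely many $h$, so convergence is not exponential.\done

\emph{Proof of Theorem~\ref{th:class}(b).} Let $\beta\in[0,1]$ be the lower limit of a computable rational sequence $(q_n)$. For $n\geq2$, put $a_n=\min\{n-1,\max\{1,\lfloor nq_n\rfloor\}\}$, so that $\liminf a_n/n=\beta$. Apply Lemma~\ref{lem:sparse} to $\{(n,a_n):n\geq2\}$. The map $n\mapsto h_{n,a_n}$ is finite-to-one, so $\liminf\alpha(h)=\beta$ along its range. The upper bound of the lemma gives $\Delta_h=O(\exp(-h^\alpha))$ for $0\leq\alpha<\beta$, and the lower bound excludes this for $\alpha>\beta$. The exponent is therefore $\beta$.

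Conversely, take a regular instance with exponent $\beta$. Let $q_h$ be the largest $j/h$, with $j\in[h]$, such that
\[
\Delta_h\leq2^{-\lceil h^{j/h}\rceil},
\]
and let $q_h=0$ if there is none. This sequence is computable. If $0<\alpha<\beta$, then $j=\lfloor\alpha h\rfloor$ qualifies for all large $h$, so $\liminf q_h\geq\alpha$. If $0<\alpha<\alpha'<\liminf q_h$, then $\Delta_h\leq2^{-h^{\alpha'}}$ for all large $h$, so $\beta\geq\alpha$. Hence $\beta=\liminf q_h$.\done

\end{document}
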